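\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[Concentration of order statistics: a short proof]{A short proof of
the simultaneous concentration of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a large i.i.d. sample from a distribution on $\mathbb{R}$ whose
tails decay super-exponentially. A theorem of Fresen asserts that, with high
probability, every order statistic is close to the corresponding quantile.

We prove this theorem from Markov's inequality, a union bound and dominated
convergence. The same bound yields Fresen's companion results for
exponential tails and for $p$-log-concave distributions, two of them in
sharper form.
\end{abstract}

\maketitle

\section{Introduction}

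Throughout the paper, $\mu$ is a probability measure on $\mathbb{R}$ whose
cumulative distribution function $F$ is continuous and strictly increasing,
so that $0<F<1$. Given an i.i.d. sample $(x_i)_1^n$ from $\mu$, we write
$x_{(1)}\leq\dots\leq x_{(n)}$ for its order statistics and set
\[
x_{(i)}^{\ast}=F^{-1}\left(\frac{i}{n+1}\right).
\]
The Glivenko-Cantelli theorem places $x_{(i)}$ near $x_{(i)}^{\ast}$ as long
as $i/n$ stays away from $0$ and $1$. For light tails, the Gnedenko law of
large numbers \cite{Gn} does the same for $i=1$ and $i=n$. The main result of
Fresen \cite{Fr}, theorem 1 below, covers all ranks at once. It applies, for
example, to the normal distribution.

The proof in \cite{Fr}, which is the only earlier one known to us, passes
through the uniform distribution. Uniform order statistics are represented
by sums of exponential variables, bounded at dyadic ranks, and then bounded
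at the other ranks by monotonicity. A second estimate comes from the
Dvoretzky-Kiefer-Wolfowitz inequality. The two are carried over to $\mu$ by
studying the continuity of $F^{-1}$ on three overlapping intervals. Our
purpose is to give a proof that needs none of these steps.

Our one tool, lemma 1, is a form of Chernoff's bound \cite{Ch}. We include
its proof, but it is not new. Exponential bounds of this kind for uniform
order statistics go back at least to Wellner \cite{We}, and Barvinok
\cite[lemma 3.1]{Ba} applies Chernoff's bound to the order statistics of a
general distribution. The closest work is Fresen's later paper on sums of
heavy-tailed variables \cite[proof of lemma 3]{Fr3} (see also \cite{Fr2}).
There the same inequality is derived for the uniform distribution, inverted
at each rank, and followed by a union bound. For other estimates of
individual order statistics see \cite{BT} and \cite{LT}. What we add is the
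observation that if the deviation is fixed on the real line, the same for
every rank, then the union bound tends to zero by dominated convergence.
Nothing has to be inverted or transferred through $F^{-1}$.

\begin{theorem}[Fresen]
Suppose that for every $\varepsilon>0$,
\begin{equation}
\lim_{t\rightarrow\infty}\frac{1-F(t+\varepsilon)}{1-F(t)}
=\lim_{t\rightarrow-\infty}\frac{F(t)}{F(t+\varepsilon)}=0.  \label{super}
\end{equation}
Then there are numbers $\delta_n\rightarrow0$ such that for every
$n\in\mathbb{N}$, with probability at least $1-\delta_n$,
\[
\sup_{1\leq i\leq n}|x_{(i)}-x_{(i)}^{\ast}|\leq\delta_n.
\]
\end{theorem}

The method also gives the other three theorems of \cite{Fr}. They play no
part in the proof of theorem 1.

\begin{theorem}[Fresen]
Suppose that for every $\varepsilon>0$,
\begin{equation}
\limsup_{t\rightarrow\infty}\frac{1-F(t+\varepsilon)}{1-F(t)}<1,\qquad
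\limsup_{t\rightarrow-\infty}\frac{F(t)}{F(t+\varepsilon)}<1,  \label{expo}
\end{equation}
and let $\omega_n\rightarrow\infty$ be positive integers. Then there are
numbers $\delta_n\rightarrow0$ such that for every $n\in\mathbb{N}$, with
probability at least $1-\delta_n$, we have
$|x_{(i)}-x_{(i)}^{\ast}|\leq\delta_n$ for all
$\omega_n\leq i\leq n-\omega_n$.
\end{theorem}

\begin{theorem}
If (\ref{expo}) holds for every $\varepsilon>0$, then there is $c>0$ such
that for all $n\in\mathbb{N}$ and $T\geq24$, with probability at least
$1-24/T$,
\[
\sup_{1\leq i\leq n}|x_{(i)}-x_{(i)}^{\ast}|\leq c\log T.
\]
\end{theorem}

The corresponding bound in \cite{Fr} is $cT$, with probability at least
$1-400T^{-1/2}$. As in that paper, we call $\mu$ $p$-log-concave if it has a
density proportional to $\exp(-g^p)$ for some convex $g\geq0$.

\begin{theorem}
If $\mu$ is $p$-log-concave with $p>1$, then there are $c$ and $n_0$ such
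that for all $n>n_0$ and $24\leq T\leq n^{1/4}$, with probability at least
$1-24/T$,
\[
\sup_{1\leq i\leq n}|x_{(i)}-x_{(i)}^{\ast}|\leq
c\frac{\log T}{(\log n)^{1-1/p}}.
\]
\end{theorem}

The choice $T=(\log n)^q$ gives theorem 4 of \cite{Fr}. A constant $T$ shows
that the factor $\log\log n$ appearing there is not needed at a fixed level
of confidence.

The idea of the proof is that $x_{(i)}$ misses $x_{(i)}^{\ast}$ by more than
$\varepsilon$ with probability at most $2r(x_{(i)}^{\ast})^i$, where $r<1$ is
a continuous function that depends on neither $i$ nor $n$. The exponent $i$
makes these probabilities summable over the lower half of the sample,
uniformly in $n$. The tail condition makes $r$ vanish at $-\infty$, so each
term of the sum tends to zero.

\section{The binomial distribution}

For $\lambda>0$ let
\[
\varphi(\lambda)=\lambda e^{1-\lambda}.
\]
This function increases strictly on $(0,1]$ to the value $\varphi(1)=1$,
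decreases strictly on $[1,\infty)$, and tends to $0$ at both $0$ and
$\infty$.

\begin{lemma}
Let $1\leq i\leq n$, $t\in\mathbb{R}$ and $\lambda=F(t)/F(x_{(i)}^{\ast})$.
Then
\begin{align*}
\mathbb{P}\{x_{(i)}\leq t\}&\leq\varphi(\lambda)^i
\quad\text{if }t\leq x_{(i)}^{\ast},\\
\mathbb{P}\{x_{(i)}>t\}&\leq\varphi(\lambda)^i
\quad\text{if }t\geq x_{(i)}^{\ast}.
\end{align*}
\end{lemma}

\begin{proof}
Draw one more independent point $x_{n+1}$ from $\mu$, and let $N$ count the
indices $j\leq n+1$ with $x_j\leq t$. Then $N$ is binomial with mean
$(n+1)F(t)=\lambda i$. In the first case $\lambda\leq1$ and the event forces
$N\geq i$. In the second case $\lambda\geq1$ and the event forces $N\leq i$.
Either way $\lambda^{i-N}\geq1$ on the event, so by Markov's inequality and
$1+y\leq e^y$ its probability is at most
\[
\mathbb{E}\lambda^{i-N}
=\lambda^i\left(1+(\lambda^{-1}-1)F(t)\right)^{n+1}
\leq\lambda^ie^{(1-\lambda)i}.\qedhere
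\]
\end{proof}

\section{The general case}

Let $m=F^{-1}(1/2)$. Replacing each $x_j$ by $-x_j$ replaces $F(t)$ by
$1-F(-t)$. This preserves the hypotheses of each theorem and exchanges the
deviations $|x_{(i)}-x_{(i)}^{\ast}|$ at ranks $i$ and $n+1-i$. It therefore
suffices, at the cost of doubling the probability of failure, to treat the
ranks $i\leq(n+1)/2$. For these, $x_{(i)}^{\ast}\leq m$.

\begin{proof}[Proof of theorem 1]
Fix $\varepsilon>0$ and define
\[
r(t)=\max\left\{\varphi\left(\frac{F(t-\varepsilon)}{F(t)}\right),\,
\varphi\left(\frac{F(t+\varepsilon)}{F(t)}\right)\right\}.
\]
Lemma 1 at the two points $x_{(i)}^{\ast}\pm\varepsilon$ gives
\begin{equation}
\mathbb{P}\{|x_{(i)}-x_{(i)}^{\ast}|>\varepsilon\}
\leq2r(x_{(i)}^{\ast})^i.  \label{one}
\end{equation}
The function $r$ is continuous, and $r<1$ because neither ratio equals $1$.
As $t\rightarrow-\infty$ the ratios tend to $0$ and $\infty$ by
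(\ref{super}), so $r(t)\rightarrow0$. Hence $\rho=\sup_{t\leq m}r(t)<1$. Now
take a union bound:
\[
\mathbb{P}\Big\{\sup_{i\leq(n+1)/2}|x_{(i)}-x_{(i)}^{\ast}|>\varepsilon\Big\}
\leq2\sum_{i\leq(n+1)/2}r(x_{(i)}^{\ast})^i.
\]
The $i$th term of the sum is at most $\rho^i$. For fixed $i$ it tends to $0$
as $n\rightarrow\infty$, since $x_{(i)}^{\ast}\rightarrow-\infty$. By
dominated convergence the sum tends to $0$.

Together with the reflection above, this shows that
$D_n=\sup_{i\leq n}|x_{(i)}-x_{(i)}^{\ast}|$ tends to $0$ in probability.
The theorem follows with
$\delta_n=n^{-1}+\inf\{\delta>0:\mathbb{P}\{D_n>\delta\}\leq\delta\}$.
\end{proof}

This completes the proof of the main result. The rest of the paper concerns
its companions.

\begin{proof}[Proof of theorem 2]
Under (\ref{expo}), the two ratios that define $r$ stay bounded away from
$1$ as $t\rightarrow-\infty$, so we still have $\rho<1$. The sum of
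(\ref{one}) over $\omega_n\leq i\leq(n+1)/2$ is at most
$2\rho^{\omega_n}/(1-\rho)$, which tends to $0$. Conclude as before.
\end{proof}

In the two remaining proofs we use the bounds
\begin{equation}
\varphi(\lambda)\leq e\min\{\lambda,\lambda^{-1}\},\qquad
2\sum_{i\geq1}(e/T)^i\leq11/T\quad(T\geq24).  \label{easy}
\end{equation}
The first holds because $\max\{1,\lambda^2\}\leq e^{\lambda}$.

\begin{proof}[Proof of theorem 3]
By (\ref{expo}), continuity and strict monotonicity, there is $a>1$ such
that $F(t)\geq aF(t-1)$ for $t\leq m$ and $1-F(t)\geq a(1-F(t+1))$ for
$t\geq m$. Let $k=\lceil\log T/\log a\rceil$. Then $F(t)\geq TF(t-k)$ for
$t\leq m$, and $1-F(m+k)\leq1/(2T)$.

Let $i\leq(n+1)/2$. By lemma 1 and (\ref{easy}), the event
$x_{(i)}\leq x_{(i)}^{\ast}-k$ has probability at most $(e/T)^i$. So does
the event $x_{(i)}>x_{(i)}^{\ast}+k$, provided that
$x_{(i)}^{\ast}+k\leq m$. The union of all these events has probability at
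most $11/T$.

If instead $x_{(i)}^{\ast}+k>m$, then $x_{(i)}>x_{(i)}^{\ast}+2k$ forces at
least $n/2$ sample points to exceed $m+k$. This last event does not depend
on $i$, and by Markov's inequality its probability is at most
$2(1-F(m+k))\leq1/T$. Outside an event of probability at most $12/T$, all
deviations in the lower half of the sample are thus at most
$2k\leq c\log T$.
\end{proof}

\section{Log-concave distributions}

Here we use the standard fact that the cumulative distribution function of a
log-concave density is itself log-concave \cite{Pr}.

\begin{lemma}
Let $\mu$ be $p$-log-concave with $p>1$, and put $u=-\log F$ and $h=-u'$.
Then $h$ is positive and non-increasing, and there is $b>0$ such that
$h(t)\geq b\,u(t)^{1-1/p}$ for all sufficiently negative $t$.
\end{lemma}

\begin{proof}
As $F$ is strictly increasing, the convex function $g$ is finite everywhere.
The density is therefore positive, continuous and log-concave. Hence $h>0$
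and $u$ is convex, which gives the first claim.

Since the density is integrable, $g(s)>g(0)$ for some $s<0$. By convexity
there is $b_1>0$ with $g(t)^p\geq2b_1|t|^p$ for all sufficiently negative
$t$. So for a constant $C$ and all sufficiently negative $t$,
\[
F(t)\leq Ce^{-b_1|t|^p}\int_{-\infty}^te^{-b_1|y|^p}\,dy\leq e^{-b_1|t|^p},
\]
that is, $|t|\leq(u(t)/b_1)^{1/p}$. Once also $u(t)\geq2u(0)$, convexity of
$u$ gives
\[
h(t)\geq\frac{u(t)-u(0)}{|t|}\geq\frac12b_1^{1/p}u(t)^{1-1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem 4]
Let $n$ be large, depending only on $\mu$ and $p$, and put
\[
\tau=F^{-1}(n^{-1/4}),\qquad H=b\left(\tfrac14\log n\right)^{1-1/p},\qquad
\varepsilon=\frac{\log T}{H}.
\]
By lemma 2, $(\log F)'=h\geq H$ on $(-\infty,\tau]$. We sum (\ref{one}) over
$i\leq(n+1)/2$, writing $t=x_{(i)}^{\ast}$.

If $i\leq\sqrt n$, then $F(t)\leq n^{-1/2}$, so $t\leq\tau$ and
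$F(t-\varepsilon)/F(t)\leq e^{-H\varepsilon}=1/T$. The ratio
$F(t+\varepsilon)/F(t)$ is at least $e^{H\varepsilon}=T$ when
$t+\varepsilon\leq\tau$, and at least $n^{1/4}\geq T$ otherwise. By
(\ref{easy}), $r(t)\leq e/T$, and these ranks contribute at most $11/T$.

For the other ranks let $s=h(m+1)/\log n$, which is at most $1$. We have
$t\leq m$, $h\geq h(m+1)$ on $(-\infty,m+1]$, and
$1/\log n\leq\min\{\varepsilon,1\}$. Hence
$F(t-\varepsilon)/F(t)\leq e^{-s}$ and $F(t+\varepsilon)/F(t)\geq e^s$. Since
\[
\log\varphi(e^{\pm s})=1\pm s-e^{\pm s}\leq-s^2/3,
\]
the ranks $i>\sqrt n$ contribute at most
$2n\exp(-s^2\sqrt n/3)\leq n^{-1/4}\leq1/T$. The total for the lower half of
the sample is at most $12/T$, as required.
\end{proof}

\end{document}
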